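\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\setlist[enumerate,1]{label=\upshape{(\roman*)}}

\newcommand{\eps}{\varepsilon}
\newcommand{\y}{\mathbf y}
\newcommand{\p}{\mathbf p}
\newcommand{\g}{\mathbf g}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title[Imitating a Poisson autoregression]{How Long Can a Binary Panel\\ Imitate a Poisson Autoregression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bykhovskaya and Meddahi (2026) show that the sum of $N$ interacting, conditionally independent binary series converges to a Poisson autoregression in finite-dimensional distributions. This paper finds the longest sample over which such an approximation can hold in total variation. The target is a stationary, contractive, first-order Poisson autoregression with intensity bounded away from zero. We optimize over all stationary one-lag binary models, linear or not, that satisfy an $\ell_1$ contraction condition whose constants are fixed and exceed those of the target. The optimal horizon has exact order $N^{2+\lambda_*/(2\log(1/\rho))}$, where $\rho$ is the Lipschitz constant in past probabilities and $\lambda_*$ is the target's intensity after a long run of zeros. Beyond this horizon a single test rejects every model in the class, and a model with two groups of units attains it. The exchangeable linear model reaches only order $N^2$. If contraction is imposed only through a spectral radius, the horizon is at least exponential in $N$.
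\end{abstract}

\maketitle

\section{Introduction}

Counts of defaults, claims, or extreme returns are sums of binary indicators over a finite population. They are often modeled by a Poisson autoregression \citep{ferland,frt}, in which the population plays no role. \citet{bm} connect the two descriptions. They introduce the generalized autoregressive binary (GAB) model, a panel of $N$ conditionally independent Bernoulli series whose probabilities respond to past outcomes and past probabilities. For several specifications with rare events, they prove that the total count converges to a Poisson autoregression as $N\to\infty$. The number of dates is fixed in this limit, and they leave open the regime in which the sample length $T$ grows with $N$. That regime matters: their application has $N=94$ and $T=2{,}768$.

We ask how far their aggregation result can be extended in $T$ when the binary model may be chosen freely. There is a natural guess. A sum of $N$ independent Bernoulli variables with mean $\lambda$ has variance at most $\lambda-\lambda^2/N$, and its total variation distance from the Poisson law is at least of order $1/N$ \citep{bh}. A discrepancy of this size becomes visible after about $N^2$ observations. One would therefore expect $N^2$ to be a barrier for every binary model.

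This guess is wrong. Consider a contractive first-order Poisson autoregression whose intensity is bounded away from zero and settles at $\lambda_*$ during a long run of zero counts. Consider the one-lag GAB models that contract in the $\ell_1$ norm, with fixed constants larger than those of the target, and let $\rho$ be the constant for past probabilities. Our main result is that the best model in this class stays close to the target for a number of periods of exact order
\begin{equation}\label{eq_theta}
N^{2+\theta},\qquad \theta=\frac{\lambda_*}{2\log(1/\rho)}.
\end{equation}
The upper and lower bounds agree up to constant factors.

The exponent has a simple explanation. An observer of the total sees how many units succeeded, but not which ones. The model can use their identities to perturb its total intensity by a hidden amount of order $N^{-1/2}$, which restores the missing variance. During a run of zeros, however, no new hidden randomness arrives, and contraction shrinks the old randomness by a factor $\rho$ per period. It falls below $N^{-1/2}$ after about $\log N/(2\log(1/\rho))$ zeros. Runs of this length occur with frequency of order $N^{-\theta}$, and $N^2$ of them are needed to detect the variance deficit.

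The result also separates the two contraction conditions of \citet{bm}, which give the same conclusions about stationarity. Their aggregate condition, with a constant independent of $N$, allows only polynomial horizons. Their spectral-radius condition allows exponential ones, even when the radius stays bounded away from one.

Earlier approximation results concern a given model. Besides \citet{bm}, examples are the total variation comparison of a chain-binomial epidemic with a branching process by \citet{bu} and the mean-field approximation of a network Poisson autoregression by \citet{khabou}. We know of no earlier result that optimizes over the binary model. Several of our tools are standard. Matching moments to bring two mixtures close is familiar from minimax theory \citep[e.g.,][]{wy}, and we measure its effect with the Charlier--Parseval identity \citep{zh}. The dispersion statistic in our test is classical; \citet{gf} study conditional variance tests for count series. Producing a prescribed output law from limited input randomness is the theme of \citet{hv}. The new ingredients are the role of long zero runs and a way to generate and store the hidden perturbation within the contraction bound.

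\smallskip

Section \ref{sec_setting} defines the models and the horizon. Section \ref{sec_main} states the main theorem, the lower bound, and the construction. Section \ref{sec_spectral} treats the spectral-radius condition, and Section \ref{sec_conclusion} concludes. The appendices contain the proofs.

\section{Setting}\label{sec_setting}

A GAB$(1,1)$ model with $N$ units is given by a continuous map $\g:[0,1]^N\times\{0,1\}^N\to[0,1]^N$ and the recursion
\begin{equation}\label{eq_gab}
y_{i,t}=I(u_{i,t}\le p_{i,t}),\qquad \p_{t+1}=\g(\p_t,\y_t),\qquad t\ge1.
\end{equation}
The $u_{i,t}$ are i.i.d.\ uniform on $[0,1]$ and independent of $\p_1$. Write $\F_t=\sigma(\p_1,\y_1,\ldots,\y_t)$, and let
$$X_t=\sum_{i=1}^Ny_{i,t},\qquad \Lambda_t=\sum_{i=1}^Np_{i,t}$$
be the aggregate count and the total intensity.

The target is a Poisson autoregression
\begin{equation}\label{eq_target}
X_t\mid \lambda_1,X_1,\ldots,X_{t-1}\sim\Pois(\lambda_t),\qquad \lambda_{t+1}=f(X_t,\lambda_t).
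\end{equation}
It does not depend on $N$, and the following assumption is in force throughout.

\begin{assumption}\label{ass_target}
The function $f:\mathbb Z_{\ge0}\times\mathbb R_{\ge0}\to[c,\infty)$, where $c>0$, satisfies
$$|f(x,\lambda)-f(x',\lambda')|\le\gamma|x-x'|+\beta|\lambda-\lambda'|$$
with $\beta,\gamma\ge0$ and $\beta+\gamma<1$.
\end{assumption}

Under Assumption \ref{ass_target}, the target has a unique stationary solution, and its mean is finite \citep{neumann,dft}. We denote its law by $Q$, and the law of $(X_1,\ldots,X_T)$ by $Q_T$. The map $f_0:=f(0,\cdot)$ is a contraction. Its fixed point is denoted by $\lambda_*$, so that $\lambda_*\ge c$.

\subsection{Contraction and the horizon}
Let $\G_N(\rho,\alpha)$ be the class of all maps $\g$ such that
\begin{equation}\label{eq_class}
\|\g(\p,\y)-\g(\p',\y')\|_1\le\rho\|\p-\p'\|_1+\alpha\|\y-\y'\|_1.
\end{equation}
With one lag, the aggregate condition of \citet[Assumption II]{bm} is the case $\rho=\alpha<1/2$. Their Theorem 1 gives a stationary solution for every continuous $\g$. Their coupling argument, recalled in Lemma \ref{lem_basic}, makes it unique whenever $\rho+\alpha<1$.

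Let $P_T^{\g}$ be the stationary law of the counts $(X_1,\ldots,X_T)$. For a class $\G$ of models with unique stationary solutions and a tolerance $\eps\in(0,1)$, define the \emph{horizon}
$$H(\G,\eps)=\sup\bigl\{T:\ \TV(P_T^{\g},Q_T)\le\eps\text{ for some }\g\in\G\bigr\},$$
where $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. Up to the horizon, some binary model reproduces the distribution of every statistic of the counts to within $\eps$.

\subsection{Examples}
\begin{itemize}
\item[] {\bf Example 1:} Linear target. Let $f(x,\lambda)=c+\gamma x+\beta\lambda$. Then $\lambda_*=c/(1-\beta)$. The case $\beta=\gamma=0$ gives i.i.d.\ Poisson counts.
\item[] {\bf Example 2:} Exchangeable GAB. For the linear target and large $N$, let
$$g_i(\p,\y)=\frac1N\Bigl(c+\gamma\sum_jy_j\Bigr)+\beta p_i.$$
This is Example 5 of \citet{bm} under their rare-events scaling. It belongs to $\G_N(\beta,\gamma)$. In the stationary solution, $X_t$ is conditionally $\Bin(N,\Lambda_t/N)$ and $\Lambda_{t+1}=f(X_t,\Lambda_t)$.
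\end{itemize}
The following elementary fact serves as a benchmark.

\begin{proposition}\label{prop_benchmark}
For the linear target and every $\eps\in(0,1)$, the horizon of the single model in Example 2 is of exact order $N^2$.
\end{proposition}

\section{The optimal horizon}\label{sec_main}

\begin{theorem}\label{th_main}
Suppose that Assumption \ref{ass_target} holds, $\rho>\beta$, $\alpha>\gamma$, and $\rho+\alpha<1$. Let $\theta=\lambda_*/(2\log(1/\rho))$. For every $\eps\in(0,1)$ there is $C<\infty$ such that, for all large $N$,
$$C^{-1}N^{2+\theta}\le H\bigl(\G_N(\rho,\alpha),\eps\bigr)\le CN^{2+\theta}.$$
\end{theorem}

The exponent depends on the target only through $\lambda_*$, and it does not depend on $\alpha$. For illustration, the Poisson estimates of \citet{bm} are $c=0.2$, $\gamma=0.2$, and $\beta=0.75$, so that $\lambda_*=0.8$. As $\rho$ ranges over $(0.75,0.8)$, the exponent $2+\theta$ ranges from about $3.39$ to $3.79$.

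Theorem \ref{th_main} follows from Theorems \ref{th_lower} and \ref{th_construction} below, because $\TV(P_T^{\g},Q_T)$ is nondecreasing in $T$.

\subsection{A lower bound}
The lower bound on the approximation error restricts the model only in periods without successes.

\begin{theorem}\label{th_lower}
Suppose that Assumption \ref{ass_target} holds, $\rho\in(0,1)$, $\rho\ge\beta$, and $\eps>0$. There is $C<\infty$ such that, for all large $N$, one can find $T\le CN^{2+\theta}$ and an event $E_N$, determined by $X_1,\ldots,X_T$, with the following properties.
\begin{enumerate}
\item $Q(E_N)\ge1-\eps$.
\item $\mathrm{Prob}(E_N)\le\eps$ for every model \eqref{eq_gab} with $N$ units that satisfies
$$\|\g(\p,\mathbf 0)-\g(\p',\mathbf 0)\|_1\le\rho\|\p-\p'\|_1,$$
and for every initial distribution.
\end{enumerate}
\end{theorem}

The event $E_N$ is the acceptance region of an explicit test. The test collects the counts that follow a run of about $\log N/(2\log(1/\rho))$ zeros. It accepts if there are enough of them, if their mean is close to $\lambda_*$, and if they are not underdispersed. A binary model can pass the first two checks, but then it fails the third.

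\begin{remark}\label{rem_lags}
A weaker form of forgetting still gives a polynomial bound. Suppose that a model has a number $\Lambda_*$ such that $|\Lambda_t-\Lambda_*|\le CN\rho^k$ after any $k$ consecutive zero counts, where $C$ and $\rho\in(\beta,1)$ do not depend on $N$. Then Theorem \ref{th_lower} holds with $N^{2+3\theta}$ in place of $N^{2+\theta}$. For a suitable $\rho$, this covers any fixed number of lags under either the aggregate condition or the row-sum condition of \citet{bm}, when their constant $K$ does not depend on $N$.
\end{remark}

\subsection{A matching construction}

\begin{theorem}\label{th_construction}
Under the conditions of Theorem \ref{th_main}, there is $C<\infty$ such that, for all large $N$, some $\g\in\G_N(\rho,\alpha)$ satisfies
$$\TV(P_T^{\g},Q_T)\le C\sqrt{\frac{T+\log N}{N^{2+\theta}}}\qquad\text{for all }T\ge1.$$
The model has two groups of $n>N/4$ units each, with a common success probability within each group. All other units have success probability zero.
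\end{theorem}

In this model $p_{i,t}\le4\Lambda_t/N$, so it belongs to the rare-events regime. After every period with a success, it computes a seed from the labels of the successful units. The seed takes a bounded number of values and is independent of the observed counts. It is stored in the difference between the intensities of the two groups, which decays at rate exactly $\rho$. While this difference exceeds a multiple of $N^{-1/2}$, the seed shifts the total intensity. The shifts are chosen so that, given the past counts, the next count has the same first $J$ moments as the Poisson target, for a large constant $J$.

Two points need care. Each observed zero reveals something about the seed, so the shifts must be readjusted to the observer's posterior in every period. Also, the readjusted dynamics must satisfy \eqref{eq_class} with the constant $\rho$ itself, since any fixed loss in this constant would change the exponent.

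\section{Contraction in spectral radius}\label{sec_spectral}

The other condition of \citet[Assumption I]{bm} asks for nonnegative coefficients such that
$$|g_i(\p,\y)-g_i(\p',\y')|\le\sum_j\beta_{ij}|p_j-p_j'|+\sum_j\alpha_{ij}|y_j-y_j'|$$
and the matrix $\Phi=(\alpha_{ij}+\beta_{ij})$ has spectral radius below one. By their Theorem 3, the stationary solution is then unique. Let $\mathcal S_N(r)$ be the class of models for which the spectral radius can be taken to be at most $r$.

\begin{theorem}\label{th_spectral}
Suppose that Assumption \ref{ass_target} holds, $\beta+\gamma<r<1$, and $\eps\in(0,1)$. There is $C<\infty$ such that $H(\mathcal S_N(r),\eps)\ge e^{N/C}$ for all large $N$. For the linear target with $\gamma>0$, also $H(\mathcal S_N(r),\eps)\le e^{CN}$.
\end{theorem}

A spectral radius places no limit on influence that runs in one direction only. A tiny trace of the distant past in one unit can therefore drive all the others, and hidden randomness survives long runs of zeros. This is why Theorem \ref{th_lower} is stated with a bound in norm.

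\section{Conclusion}\label{sec_conclusion}

Under $\ell_1$ contraction with one lag and constants above those of the target, the aggregation of a binary panel to a Poisson autoregression can be extended to samples of order $N^{2+\theta}$ and no further. The limit is set by long periods without events, during which a contracting system loses its hidden randomness. The optimal models are built to show that the bound is tight, and we do not propose them as empirical specifications.

Three questions are left open. The construction requires $\rho>\beta$, so at $\rho=\beta$ only the upper bound on the horizon is established. With several lags, Remark \ref{rem_lags} gives a polynomial bound but not the exact exponent. Finally, we do not know whether a linear model with a suitable network can exceed the order $N^2$.

\appendix

\section{Proofs: Preliminaries}

The letter $C$ denotes finite constants that do not depend on $N$ or $T$ and may change from line to line. All statements are for large $N$. Let $Q'$ be the law of the target started from $\lambda_1=\lambda_*$.

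\begin{lemma}\label{lem_basic}~
\begin{enumerate}
\item If $\g\in\G_N(\rho,\alpha)$ and $\rho+\alpha<1$, then the stationary solution is unique. From any initial distribution, the law of $(X_t)_{t>t_0}$ is within $CN(\rho+\alpha)^{t_0}$ of the stationary law in total variation.
\item The laws of $(X_t)_{t>t_0}$ under $Q$ and $Q'$ are within $C(\beta+\gamma)^{t_0}$ in total variation.
\item For some $b>0$, $\sup_t\E(e^{b\lambda_t}+e^{bX_t})<\infty$ under both $Q$ and $Q'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As in \citet{bm}, drive two solutions by the same $u_{i,t}$. Then
$$\E\|\y_t-\y_t'\|_1=\E\|\p_t-\p_t'\|_1\le N(\rho+\alpha)^{t-1}.$$
This gives uniqueness, and summing over $t>t_0$ gives the bound.

(ii) At each date, generate both counts from the same unit-rate Poisson process. Then $\E|X_t-X_t'|=\E|\lambda_t-\lambda_t'|\le C(\beta+\gamma)^{t-1}$. Sum over $t>t_0$.

(iii) For small $b$, the number $\chi=\beta+(e^{b\gamma}-1)/b$ is less than one. From $\lambda_{t+1}\le f(0,0)+\gamma X_t+\beta\lambda_t$ and Jensen's inequality,
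$$\E e^{b\lambda_{t+1}}\le e^{bf(0,0)}\,\E e^{\chi b\lambda_t}\le e^{bf(0,0)}\bigl(\E e^{b\lambda_t}\bigr)^{\chi}.$$
This bounds $\E e^{b\lambda_t}$ under $Q'$. The coupling in (ii) and Fatou's lemma transfer the bound to $Q$. Since $\E e^{bX_t}=\E e^{(e^b-1)\lambda_t}$, the claim for $X_t$ follows after decreasing $b$.
\end{proof}

The next lemma controls the probability of a run of zeros.

\begin{lemma}\label{lem_run}
Let $\lambda_*/2\le x_*\le2\lambda_*$, and let $x_0,x_1,\ldots\ge0$ satisfy $|x_j-x_*|\le\rho^j(x_0+x_*)$. Then, for all $k\ge1$,
$$(x_0+x_*)^2\exp\Bigl(-\sum_{j=0}^{k-1}x_j\Bigr)\le C_0e^{-kx_*},$$
where $C_0$ depends only on $\lambda_*$ and $\rho$.
\end{lemma}

\begin{proof}
Put $v=1+x_0/x_*$. Then $x_j\ge x_*(1-\min\{1,\rho^jv\})$, and
$$\sum_{j\ge1}\min\{1,\rho^jv\}\le\frac{\log v}{\log(1/\rho)}+\frac1{1-\rho}.$$
The left-hand side of the claim is therefore at most
$$e^{-(k-1)x_*}\,e^{x_*/(1-\rho)}\,(x_0+x_*)^2\,v^{x_*/\log(1/\rho)}\,e^{-x_0}.$$
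The product of the last three factors is bounded uniformly in $x_0\ge0$ and $x_*\in[\lambda_*/2,2\lambda_*]$.
\end{proof}

\section{Proofs: Lower bound}

\begin{proof}[Proof of Theorem \ref{th_lower}]
\emph{Step 1: the test.} Let $B,L\ge1$ and $\delta\in(0,1)$ be constants, chosen below. Put
$$\sigma=\frac{\lambda_*}{\sqrt N},\qquad m=\lceil LN^2\rceil,\qquad k=\Bigl\lceil\frac{\log(\sqrt N/\delta)}{\log(1/\rho)}\Bigr\rceil,\qquad T=k+\lceil Bme^{k\lambda_*}\rceil.$$
Then $\rho^k\le\delta/\sqrt N$ and $e^{k\lambda_*}\le e^{\lambda_*}\delta^{-2\theta}N^\theta$, so $T\le CN^{2+\theta}$.

For $k<t\le T$, let $A_t=\{X_{t-k}=\dots=X_{t-1}=0\}$. Let $I_t$ indicate that $t$ is one of the first $m$ such dates at which $A_t$ occurs. Note that $I_t$ is determined by the counts before $t$. With $\varphi(x)=(x-\lambda_*)^2-x$, let $E_N$ be the event that
$$\text{(a) }\sum_tI_t=m,\qquad\text{(b) }\Bigl|\sum_tI_t(X_t-\lambda_*)\Bigr|\le\frac{m\sigma}4,\qquad\text{(c) }\sum_tI_t\varphi(X_t)\ge-\frac{m\sigma^2}8.$$

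\emph{Step 2: common estimates.} We treat the binary models and the target together. For a binary model, let $\p^*$ be the fixed point of $\g(\cdot,\mathbf 0)$ and put $\Lambda_*=\|\p^*\|_1$. For the target, put $\Lambda_t=\lambda_t$, $\Lambda_*=\lambda_*$, and $\F_t=\sigma(\lambda_1,X_1,\ldots,X_t)$. All $o(1)$ terms below are uniform over models and initial distributions.

In both cases, given $\F_{t-1}$, the count $X_t$ has mean $\Lambda_t$, variance at most $\Lambda_t$, and $j$th factorial moment at most $\Lambda_t^j$. It equals zero with probability at most $e^{-\Lambda_t}$. If the $j$ counts starting at date $t$ are zero, then
\begin{equation}\label{eq_forget}
|\Lambda_{t+j}-\Lambda_*|\le\rho^j(\Lambda_t+\Lambda_*).
\end{equation}
The two cases differ in the conditional mean of $\varphi(X_t)$. For the target it is $(\Lambda_t-\lambda_*)^2\ge0$. For a binary model,
\begin{equation}\label{eq_deficit}
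\E[\varphi(X_t)\mid\F_{t-1}]=(\Lambda_t-\lambda_*)^2-\sum_ip_{i,t}^2\le(\Lambda_t-\lambda_*)^2-\frac{\Lambda_t^2}N.
\end{equation}
With probability at least $1-1/T$, no date $t\le T$ has both $X_t=0$ and $\Lambda_t>2\log T$. In that case \eqref{eq_forget} gives
\begin{equation}\label{eq_crude}
|\Lambda_t-\Lambda_*|\le N^{-1/2}(2\log T+\Lambda_*)\qquad\text{whenever }I_t=1.
\end{equation}

\emph{Step 3: the case $|\Lambda_*-\lambda_*|\le N^{-1/4}$.} This case includes the target. Since $k=O(\log N)$, we have $e^{-k\Lambda_*}\le2e^{-k\lambda_*}$. Condition on $\F_{t-k-1}$ and apply Lemma \ref{lem_run} to the intensities along a zero run that starts at $t-k$. Together with \eqref{eq_forget}, this gives
$$\E\sum_tI(A_t)(\Lambda_t-\Lambda_*)^2\le(T-k)\rho^{2k}C_0e^{-k\Lambda_*}\le\frac{4C_0B\delta^2m}N.$$
By Markov's inequality, except with probability $256C_0B\delta^2/\lambda_*^2$,
\begin{equation}\label{eq_fine}
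\sum_tI_t(\Lambda_t-\Lambda_*)^2\le\frac{m\sigma^2}{64},\qquad\text{and hence}\qquad\sum_tI_t|\Lambda_t-\Lambda_*|\le\frac{m\sigma}8.
\end{equation}
Define
$$M_1=\sum_tI_t(X_t-\Lambda_t),\qquad M_2=\sum_tI_t\bigl(\varphi(X_t)-\E[\varphi(X_t)\mid\F_{t-1}]\bigr).$$
On the event \eqref{eq_crude}, these sums do not change if each term is multiplied by $I(\Lambda_t\le2\lambda_*)$. The truncated sums are martingales with second moments at most $C_1m$, where $C_1$ depends only on $\lambda_*$. By Chebyshev's inequality, except with probability $64C_1/(L\lambda_*^4)+o(1)$,
\begin{equation}\label{eq_mart}
|M_1|\le\frac{m\sigma}8,\qquad|M_2|\le\frac{m\sigma^2}8.
\end{equation}
The constant $B$ is fixed in Step 4, independently of $\delta$ and $L$. Given $B$, choose $\delta$ small and $L$ large so that \eqref{eq_crude}, \eqref{eq_fine}, and \eqref{eq_mart} hold together with probability at least $1-\eps/2$.

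\emph{Step 4: the target passes.} For the target, \eqref{eq_fine} and \eqref{eq_mart} imply (b) and (c). To check (a), let $q_t=Q(A_t\mid\F_{t-k-1})$. Then
$$q_t=\exp\Bigl(-\sum_{j<k}f_0^j(\lambda_{t-k})\Bigr)\ge\exp\Bigl(-k\lambda_*-\frac{|\lambda_{t-k}-\lambda_*|}{1-\beta}\Bigr),$$
where $f_0^j$ is the $j$th iterate. Let $W$ be the average of $|\lambda_{t-k}-\lambda_*|/(1-\beta)$ over $k<t\le T$. By Jensen's inequality, $\sum_tq_t\ge Bme^{-W}$. The mean of $W$ depends only on the target. So we can fix $B$ such that $\sum_tq_t\ge2m$ with probability at least $1-\eps/4$.

The variables $I(A_t)-q_t$ have mean zero and are uncorrelated at lags $k$ and beyond. By Lemma \ref{lem_run}, $Q(A_t)\le Ce^{-k\lambda_*}$. Their sum therefore has variance at most $2k\sum_tQ(A_t)=O(km)=o(m^2)$. Hence (a) holds with probability at least $1-\eps/4-o(1)$. This proves (i).

\emph{Step 5: binary models fail.} Put $\Delta=|\Lambda_*-\lambda_*|$. Suppose first that $\Delta\le N^{-1/4}$ and that \eqref{eq_crude}--\eqref{eq_mart}, (a), and (b) all hold. Then
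$$m\Delta\le\frac{m\sigma}4+|M_1|+\sum_tI_t|\Lambda_t-\Lambda_*|\le\frac{m\sigma}2.$$
By the triangle inequality in $\ell_2$,
$$\sum_tI_t(\Lambda_t-\lambda_*)^2\le m\Bigl(\frac\sigma2+\frac\sigma8\Bigr)^2=\frac{25}{64}m\sigma^2.$$
By \eqref{eq_crude}, $\Lambda_t^2/N\ge3\sigma^2/4$ whenever $I_t=1$. Now \eqref{eq_deficit} and \eqref{eq_mart} give
$$\sum_tI_t\varphi(X_t)\le\Bigl(\frac{25}{64}-\frac34+\frac18\Bigr)m\sigma^2<-\frac{m\sigma^2}8,$$
so (c) fails. Thus $\mathrm{Prob}(E_N)\le\eps/2$.

Suppose next that $\Delta>N^{-1/4}$. On the event \eqref{eq_crude}, $|\Lambda_t-\Lambda_*|\le\Delta/2$ whenever $I_t=1$. At these dates, the differences $\Lambda_t-\lambda_*$ have a common sign and absolute value at least $\Delta/2$, and $\Lambda_t\le\lambda_*+2\Delta$. Truncating $M_1$ at this level, we obtain
$$\mathrm{Prob}\Bigl(|M_1|>\frac{m\Delta}4\Bigr)\le\frac1T+\frac{16(\lambda_*+2\Delta)}{m\Delta^2}=o(1).$$
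So, with probability $1-o(1)$, (a) implies $|\sum_tI_t(X_t-\lambda_*)|\ge m\Delta/4>m\sigma/4$, which contradicts (b). This proves (ii).
\end{proof}

\begin{proof}[Proof of Remark \ref{rem_lags}]
Assume $C\ge1$ and $\delta\le\lambda_*/8$, and let $k$ be the smallest integer with $CN\rho^k\le\delta/\sqrt N$. Then $T=O(N^{2+3\theta})$. For the binary model, \eqref{eq_crude} and \eqref{eq_fine} now hold surely. These were the only uses of \eqref{eq_forget} for that model, so the rest of the proof is unchanged. Under the aggregate or the row-sum condition, the recursion with zero outcomes converges geometrically to its fixed point in $\ell_1$ or $\ell_\infty$, respectively. This gives the assumed bound.
\end{proof}

\section{Proofs: Construction}

By Bertrand's postulate, there is a prime $n\in(N/4,N/2]$. Put $h=(2n)^{-1/2}$. Take two groups of $n$ units, each labeled by $\mathbb Z/n\mathbb Z$. A pair $(\Lambda,D)$ represents the vector that gives probability $h^2(\Lambda+D)$ to each unit of the first group, $h^2(\Lambda-D)$ to each unit of the second, and zero to the rest. Its total intensity is $\Lambda$. For two such vectors,
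\begin{equation}\label{eq_isometry}
\|\p-\p'\|_1=\max\{|\Lambda-\Lambda'|,|D-D'|\}.
\end{equation}

Write $\Lambda=\lambda(1+h\xi)$ and $D=\lambda d$. Expanding the logarithm of the generating function of the count gives
\begin{equation}\label{eq_pgf}
\E(1+z)^X=e^{\lambda z}\,\Psi(\lambda hz;\xi,d,h),
\end{equation}
where
$$\Psi(u;\xi,d,h)=\exp\Bigl\{\xi u+\sum_{r\ge2}\frac{(-1)^{r-1}}r\,h^{r-2}\,\frac{(1+h\xi+d)^r+(1+h\xi-d)^r}2\,u^r\Bigr\}.$$
Let $\psi_r(\xi,d,h)$ be the coefficient of $u^r$ in $\Psi$. It is a polynomial in its three arguments, and $\psi_1=\xi$. Since $\Psi(u;\xi,0,0)=e^{\xi u-u^2/2}$, we have $\psi_r(\xi,0,0)=\mathrm{He}_r(\xi)/r!$, where $\mathrm{He}_r$ is the $r$th Hermite polynomial.

Fix an integer $J$ with $\frac{19}{20}(J+1)\ge2+\theta$. Norms on $\mathbb R^J$ are maximum norms.

\begin{lemma}\label{lem_nodes}
There are a positive probability vector $w^0\in\mathbb R^J$, a number $r_0\in(0,1/2]$, and a Lipschitz map $\Xi(w,d,h)\in\mathbb R^J$, defined for $\|w-w^0\|,\|d\|,|h|\le r_0$, such that
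$$\sum_{a=1}^Jw_a\,\psi_r\bigl(\Xi_a(w,d,h),d_a,h\bigr)=0,\qquad r=1,\ldots,J.$$
\end{lemma}

\begin{proof}
Let $\xi^0_a$ and $w^0_a$ be the nodes and weights of the $J$-point Gauss quadrature for the standard normal law. The nodes are distinct, the weights are positive, and the rule is exact up to degree $2J-1$. So the equations hold at $(\xi,w,d,h)=(\xi^0,w^0,0,0)$. The Jacobian in $\xi$ at this point has entries $w^0_a\mathrm{He}_{r-1}(\xi^0_a)/(r-1)!$. It is invertible, because a nonzero polynomial of degree below $J$ cannot vanish at $J$ distinct points. Apply the implicit function theorem.
\end{proof}

\begin{lemma}\label{lem_chi}
Let $w$ be a probability vector, $|\xi_a|\le C$, and $|d_a|\le1/2$. Let $\mu$ be the mixture, with weights $w_a$, of the count laws that correspond to $(\lambda(1+h\xi_a),\lambda d_a)$. Suppose that $\sum_aw_a\psi_r(\xi_a,d_a,h)=0$ for $1\le r\le j$, where $j\le J$. If $h$ and $\lambda h^2$ are small enough, then
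$$\chi^2(\mu\,\|\,\Pois(\lambda))\le C(\lambda h^2)^{j+1}.$$
\end{lemma}

\begin{proof}
The Charlier polynomials, defined by $e^{-\lambda z}(1+z)^x=\sum_rc_r(x)z^r$, form a complete orthogonal system for $\Pois(\lambda)$ with squared norms $\lambda^r/r!$. By \eqref{eq_pgf}, the mean of $c_r$ under $\mu$ is $(\lambda h)^r\sum_aw_a\psi_r(\xi_a,d_a,h)$. Parseval's identity gives
\begin{equation}\label{eq_parseval}
\chi^2(\mu\,\|\,\Pois(\lambda))=\sum_{r>j}r!\,(\lambda h^2)^r\Bigl(\sum_aw_a\psi_r(\xi_a,d_a,h)\Bigr)^2.
\end{equation}
For complex $v$ we have $|(1+v)e^{-v}|\le e^{|v|^2/2}$. Apply this to each Bernoulli factor on the left of \eqref{eq_pgf}. Since $|1+h\xi_a\pm d_a|\le2$, the function $\Psi$ is entire in $u$ and $|\Psi|\le\exp(C|u|+2|u|^2)$. Cauchy's estimate on the circle $|u|=\sqrt r$ yields $r!\,\psi_r^2\le C^r$. Summing the geometric series in \eqref{eq_parseval} completes the proof.
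\end{proof}

\begin{proof}[Proof of Theorem \ref{th_construction}]
\emph{Step 1: the states.} Choose $\kappa\in(0,1]$ with $\beta(1+\kappa)+\kappa\rho\le\rho$. Put
$$\eta=\min\{r_0c,\ \alpha-\gamma\},\qquad R=N^{1/20}.$$
Let $k$ be the largest integer with $\rho^k\ge Ah$, where the constant $A\ge1$ is chosen in Step 2. The constants $C$ in Steps 1 and 2 do not depend on $A$. Partition $\mathbb Z/n\mathbb Z$ into sets $S_1,\ldots,S_J$ with $\bigl||S_a|/n-w_a^0\bigr|\le1/n$.

A \emph{state} is a triple $s=(\ell,j,a)\in[c,R]\times\mathbb Z_{\ge0}\times\{1,\ldots,J\}$. Here $\ell$ is the target intensity just after the last success, $j$ is the number of zero counts since then, and $a$ is the seed. Define
$$\lambda(s)=f_0^j(\ell),\qquad D(s)=\eta\,\rho^{\,j+a/J}\bigl(1+N^{-1/4}\ell\bigr),\qquad d_a(\ell,j)=\frac{D(s)}{\lambda(s)}.$$
Since $R\ge2\lambda_*$, the map $f_0$ sends $[c,R]$ into itself. Hence
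$$c\le\lambda(s)\le\min\{R,\ \lambda_*+\beta^jR\},\qquad0<D(s)\le\eta\rho^j,\qquad0<d_a(\ell,j)\le r_0.$$

Define weights $w(\ell,j)$ and shifts $\xi(\ell,j)$ in $\mathbb R^J$ recursively in $j$. Start from $w_a(\ell,0)=|S_a|/n$, and put
$$\xi(\ell,j)=\begin{cases}\Xi(w(\ell,j),d(\ell,j),h),&j\le k,\\0,&j>k.\end{cases}$$
Let $\nu(s)=h\lambda(s)\xi_a(\ell,j)$ and $\Lambda(s)=\lambda(s)+\nu(s)$. Let $\p(s)$ be the vector represented by $(\Lambda(s),D(s))$. Its entries in the two groups lie in $(0,1)$. Finally, $w(\ell,j+1)$ is the Bayes update of $w(\ell,j)$ after a zero count. By \eqref{eq_pgf} with $z=-1$, it is the probability vector with
\begin{equation}\label{eq_bayes}
w_a(\ell,j+1)\ \propto\ w_a(\ell,j)\,\Psi\bigl(u;\xi_a(\ell,j),d_a(\ell,j),h\bigr),\qquad u=-hf_0^j(\ell).
\end{equation}

We have $|u|\le Rh\to0$. For small $u$ and $h$ and bounded $\xi$ and $d$, the function $\Psi$ is smooth, and it equals one at $u=0$. So the update has the form
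\begin{equation}\label{eq_update}
w\mapsto w+uF(w,\xi,d,u,h),
\end{equation}
with $F$ bounded and Lipschitz, uniformly in $N$. Each step moves $w$ by at most $CRh$, and $kRh\to0$. Thus $w(\ell,j)$ stays in the domain of $\Xi$ for $j\le k$, and the recursion is well defined.

\emph{Step 2: the perturbation is controlled by $D$.} We claim that, if $A$ is large enough, then
\begin{equation}\label{eq_key}
|\nu(s)-\nu(s')|\le\kappa\,|D(s)-D(s')|\qquad\text{for all states }s,s'.
\end{equation}

Suppose first that $(j,a)\ne(j',a')$. The exponents $j+a/J$ and $j'+a'/J$ differ by at least $1/J$, and $N^{-1/4}R\to0$. Hence $|D(s)-D(s')|\ge C^{-1}\rho^{\min\{j,j'\}}$. On the other hand,
$$|\nu(s)|\le Ch(\lambda_*+\beta^jR)\,I(j\le k)\le C(A^{-1}+Rh)\rho^j,$$
and likewise for $s'$. This gives \eqref{eq_key} for a large enough $A$, which we now fix.

Suppose next that $(j,a)=(j',a')$. If $j>k$, both perturbations vanish. For $j\le k$, let $\Delta$ denote the difference between the values at $\ell$ and at $\ell'$. We have $|\Delta\lambda|\le\rho^j|\Delta\ell|$ and $\|\Delta d\|\le C\rho^j|\Delta\ell|$. Since $\Xi$ is Lipschitz,
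$$\|\Delta\xi(j)\|\le C\bigl(\|\Delta w(j)\|+\rho^j|\Delta\ell|\bigr).$$
By \eqref{eq_update},
$$\|\Delta w(j+1)\|\le(1+CRh)\|\Delta w(j)\|+CRh|\Delta\ell|,\qquad\Delta w(0)=0.$$
So $\|\Delta w(j)\|\le CkRh|\Delta\ell|$. Using $h\le\rho^j$, we obtain
$$|\Delta\nu|\le Ch|\Delta\lambda|+Rh\|\Delta\xi(j)\|\le CkR^2h\,\rho^j|\Delta\ell|.$$
Meanwhile $|\Delta D|\ge\eta\rho^{j+1}N^{-1/4}|\Delta\ell|$. Since $kR^2hN^{1/4}\to0$, \eqref{eq_key} follows.

\emph{Step 3: the map $\g$.} For an outcome vector $\y$, let $x(\y)$ be the number of successes in the two groups. Let $a(\y)$ be the index of the set $S_a$ that contains the sum of their labels modulo $n$. The successor of $s=(\ell,j,a)$ is
$$s^+=\begin{cases}(\ell,\ j+1,\ a),&x(\y)=0,\\ \bigl(\min\{f(x(\y),\lambda(s)),R\},\ 0,\ a(\y)\bigr),&x(\y)\ge1.\end{cases}$$
In both cases $\lambda(s^+)=\min\{f(x(\y),\lambda(s)),R\}$.

Take two states $s,s'$ and the same $\y$, and put $e=\|\p(s)-\p(s')\|_1$. By \eqref{eq_isometry} and \eqref{eq_key}, $|\lambda(s)-\lambda(s')|\le(1+\kappa)e$. Therefore $|\lambda(s^+)-\lambda(s'^+)|\le\beta(1+\kappa)e$. If $x(\y)=0$, then $D(s^+)=\rho D(s)$. If $x(\y)\ge1$, the successors have the same seed and age, so their values of $D$ differ by at most $\eta N^{-1/4}\beta(1+\kappa)e$. In either case, applying \eqref{eq_key} to the successors gives
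$$|D(s^+)-D(s'^+)|\le\rho e,\qquad|\Lambda(s^+)-\Lambda(s'^+)|\le\beta(1+\kappa)e+\kappa\rho e\le\rho e.$$

Now take one state and two outcomes $\y\ne\y'$. The two values of $D(s^+)$ differ by at most $\eta\le\alpha$. By \eqref{eq_key}, the two values of $\Lambda(s^+)$ differ by at most $\gamma\|\y-\y'\|_1+\kappa\eta\le\alpha\|\y-\y'\|_1$.

Thus $\Lambda(s^+)$ and $D(s^+)$ are well-defined real functions of $(\p(s),\y)$, and each is $1$-Lipschitz for the metric $\rho\|\p-\p'\|_1+\alpha\|\y-\y'\|_1$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant \citep{mcshane}. Extend both functions to $[0,1]^N\times\{0,1\}^N$. Let $\g$ be the vector that they represent, with each entry truncated to $[0,1]$. By \eqref{eq_isometry}, $\g\in\G_N(\rho,\alpha)$, and $\g(\p(s),\y)=\p(s^+)$.

\emph{Step 4: the law of the next count.} Start the model from $s_1=(\lambda_*,0,a_1)$, with $a_1$ drawn from $w(\lambda_*,0)$. Let $s_t=(\ell_t,j_t,a_t)$ be the successive states and $P'$ the law of the counts. Compute $\lambda_t$ from the counts by the target recursion with $\lambda_1=\lambda_*$. Let $\tau$ be the first date $t$ with $X_t\ge n$ or $\lambda_{t+1}>R$.

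On $\{t\le\tau\}$, the pair $(\ell_t,j_t)$ is a function of the past counts, and $\lambda(s_t)=\lambda_t$. We claim that on this event the law of $a_t$ given $X_1,\ldots,X_{t-1}$ is $w(\ell_t,j_t)$. The proof is by induction. After a zero count, the claim is \eqref{eq_bayes}. Suppose instead that $0<X_t<n$. A cyclic shift of the labels in both groups preserves the law of $\y_t$ given $\F_{t-1}$ and $X_t$, and it adds $X_t$ to the sum of the successful labels. Since $n$ is prime, this sum is conditionally uniform modulo $n$. So $a_{t+1}$ has conditional law $(|S_a|/n)_a$, as claimed.

On $\{t\le\tau\}$, the law $\mu_t$ of $X_t$ given the past counts is therefore a mixture of the kind in Lemma \ref{lem_chi}. If $j_t\le k$, then $J$ coefficients vanish by Lemma \ref{lem_nodes}. If $j_t>k$, the first coefficient vanishes because $\xi=0$, and $\lambda_t\le\lambda_*+\rho^kR\le C$. By the choice of $J$ and $R$,
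\begin{equation}\label{eq_onestep}
\chi^2(\mu_t\,\|\,\Pois(\lambda_t))\le CN^{-2-\theta}+CN^{-2}I(j_t>k).
\end{equation}
From any state $s$, the probability of $k$ consecutive zeros is at most
$$\exp\Bigl(-\sum_{i<k}f_0^i(\lambda(s))+CkRh\Bigr)\le Ce^{-k\lambda_*}=C\rho^{2k\theta}\le CN^{-\theta}.$$
The first inequality uses Lemma \ref{lem_run}, and the last uses $\rho^k<Ah/\rho$. Hence $\mathrm{Prob}(j_t>k)\le CN^{-\theta}$.

\emph{Step 5: total variation.} We may assume $T\le N^{2+\theta}$. Let $\tilde P$ be the law of the counts that follow $P'$ through date $\tau$ and the conditional laws $\Pois(\lambda_t)$ afterwards. Kullback--Leibler divergence is bounded by $\chi^2$ divergence. So the chain rule and \eqref{eq_onestep} give $\mathrm{KL}(\tilde P_T\|Q_T')\le CTN^{-2-\theta}$. Moreover,
$$\TV(P_T',\tilde P_T)\le\tilde P(\tau<T)\le\TV(\tilde P_T,Q_T')+Q'(\tau<T),$$
and $Q'(\tau<T)\le CTe^{-bR}$ by Lemma \ref{lem_basic}(iii). Pinsker's inequality now yields
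$$\TV(P_T',Q_T')\le C\sqrt{T/N^{2+\theta}}.$$
Apply this bound with $T+t_0$ in place of $T$, and discard the first $t_0$ counts. By Lemma \ref{lem_basic}(i) and (ii), passing to the stationary laws adds at most $N^{-1-\theta/2}$ if $t_0=\lceil C\log N\rceil$ with $C$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_benchmark}]
The binomial moment generating function is bounded by the Poisson one. So Lemma \ref{lem_basic}(iii) also holds for the exchangeable model, uniformly in $N$. With $\xi=d=0$ the groups play no role, and Lemma \ref{lem_chi} applies with $h^2=1/N$ and $j=1$. It bounds the one-step divergence by $C\lambda_t^2/N^2$ when $\lambda_t\le R$. Step 5 above then gives $\TV(P_T^{\g},Q_T)\le C\sqrt{T+\log N}/N$.

Conversely, compute $\hat\lambda_t$ from the counts by the target recursion with $\hat\lambda_1=\lambda_*$. Write $\Lambda_t=\lambda_t$ for the target. Under both laws, $\sum_t(\hat\lambda_t-\Lambda_t)^2$ has bounded mean. Under $Q$, the statistic $\sum_{t\le T}[(X_t-\hat\lambda_t)^2-X_t]$ equals this sum plus a martingale with second moment at most $CT$. Under the binary model there is the additional term $-\sum_t\Lambda_t^2/N\le-c^2T/N$. By Chebyshev's inequality, the threshold $-c^2T/(2N)$ separates the two laws with arbitrarily small errors once $T/N^2$ and $N$ are large.
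\end{proof}

\section{Proofs: Spectral radius}

\begin{proof}[Proof of Theorem \ref{th_spectral}]
\emph{Step 1: an ideal process.} Put $n=N-2$, and choose $\delta>0$ with $\beta+(1+\delta)\gamma\le r$. Let $\Gamma$ be the $(n+1)$st point of a unit-rate Poisson process. Given $\Gamma$, the first $n$ points are distributed as an ordered uniform sample from $[0,\Gamma]$. So the mixture $\Bin(n,\min\{1,\lambda/\Gamma\})$ is exactly the law of $\min\{\Pois(\lambda),n\}$.

Let $U$ be $\min\{n/\Gamma,1+\delta\}$, rounded down to a multiple of $e^{-n}$. It takes finitely many values. By the Chernoff bound for $\Gamma$, the distance between the mixture $\Bin(n,\min\{1,\lambda U/n\})$ and $\Pois(\lambda)$ is at most
$$e^{-n/C}+\lambda e^{-n}+\mathrm{Prob}(\Pois(\lambda)>n).$$
For a sequence of multipliers $(U_t)$, consider the process
\begin{equation}\label{eq_ideal}
X_t\sim\Bin\bigl(n,\min\{1,\lambda_tU_t/n\}\bigr),\qquad\lambda_{t+1}=\min\{f(X_t,\lambda_t),n\}.
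\end{equation}
Suppose that $\lambda_1=\lambda_*$ and that the $U_t$ are independent copies of $U$. Couple \eqref{eq_ideal} with $Q'$ one date at a time. By Lemma \ref{lem_basic}(iii), the first $T$ counts agree except with probability $CTe^{-N/C}$.

\emph{Step 2: a binary model.} Fix a deterministic sequence $v_0,v_1,\ldots$ in the range of $U$ in which the limiting frequency of every finite block equals its probability under i.i.d.\ sampling. Almost every i.i.d.\ realization has this property. For small $\zeta>0$, let $V:[0,1]\to[0,1+\delta]$ be a piecewise linear function with
$$V\bigl(\zeta+\zeta(r/2)^j\bigr)=v_j,\qquad0\le j\le\zeta^{-2}.$$
With $G(\p,\y)=\min\{f(y_3+\dots+y_N,\,p_2/\zeta),\,n\}$, define
\begin{align*}
g_1&=\zeta+\zeta y_1+\tfrac r2(1-y_1)\min\{(p_1-\zeta)_+,\zeta\},\\
g_2&=\zeta G,\qquad g_i=\min\{1,\,G\,V(p_1)/n\},\quad i\ge3.
\end{align*}
Unit 1 depends only on itself, so $\Phi$ is block triangular. Its first diagonal block is $r/2+\zeta\le r$. The second can be taken to be the product of the column $(\zeta,\frac{1+\delta}n,\ldots,\frac{1+\delta}n)$ and the row $(\beta/\zeta,\gamma,\ldots,\gamma)$, which has spectral radius $\beta+(1+\delta)\gamma$. Hence $\g\in\mathcal S_N(r)$.

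In the stationary solution, $p_{1,t}=\zeta+\zeta(r/2)^{j_t}$, where $j_t$ counts the failures of unit 1 since its last success. The probability that $j_0=j$ is proportional to
$$\prod_{i<j}\bigl(1-\zeta-\zeta(r/2)^i\bigr)=(1-\zeta)^j(1+O(\zeta)),$$
uniformly in $j$. The total count of units $3,\ldots,N$ follows \eqref{eq_ideal} with $\lambda_t=p_{2,t}/\zeta$ and $U_t=V(p_{1,t-1})$. The sequence $(U_t)_{t\ge1}$ is independent of the innovations of these units at dates $t\ge1$.

Fix $N$ and $T$, and let $\zeta\to0$. With probability tending to one, units 1 and 2 have no success at dates $0,\ldots,T+N$, and $U_t=v_{j_0+t-1}$ for $1\le t\le T+N$. Ces\`aro convergence of block frequencies implies convergence of their geometrically weighted averages. So the law of $(U_1,\ldots,U_{T+N})$ converges in total variation to the i.i.d.\ law.

It remains to remove the effect of $\lambda_1$. Run \eqref{eq_ideal} from $\lambda_*$ with the same multipliers and innovations. The expected difference of the two intensities contracts by the factor $\beta+(1+\delta)\gamma\le r$ at each date. So the counts agree at all $t>N$ except with probability $CNr^N$. Discard the first $N$ counts, and apply Step 1 and Lemma \ref{lem_basic}(ii). For $\zeta$ small enough,
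$$\TV(P_T^{\g},Q_T)\le C(T+N)e^{-N/C}.$$
This proves the first claim.

\emph{Step 3: the upper bound.} Let the target be linear with $\gamma>0$. Whatever the past, the next count is positive with probability at least $1-e^{-c}$. If the current count is at least $2^{j-1}$, the next one stochastically dominates a sum of $2^j$ independent $\Pois(\gamma/2)$ variables. It is then at least $2^j$ with probability at least $(1-e^{-\gamma/2})^{2^j}$. So, given any past, the count exceeds $N$ within $\log_2N+2$ periods with probability at least $e^{-CN}$. For a larger constant $C$, it exceeds $N$ by date $e^{CN}$ with probability tending to one. The count of a model with $N$ units never does.
\end{proof}

\end{document}
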